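\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Zero-Error Tracking for Unicycles through Stops and Reversals:\\
Corrected Epsilon-Trajectories and a Sharp Acceleration Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a trajectory generator with which the look-ahead ($\epsilon$-point) controller of an acceleration-driven unicycle tracks every feasible reference whose velocities and accelerations obey known bounds. The reference may stop, reverse, or turn in place, and neither excitation nor preview is required. Once per sampling period, the generator adds to the look-ahead trajectory a train of small loops whose frequency increases as the heading error decreases. The position, heading, and velocity errors then converge to zero from every initial state, at any prescribed exponential rate and with bounded inputs. Two features of the result are optimal among deterministic causal controllers. If $A$ bounds the acceleration of the reference, then uniform exponential tracking from small initial errors, with accelerations within $M$ of those of the reference, is possible exactly when $M>2A$. The transient is bounded by a multiple of the cube root of a small initial error, and no larger exponent is attainable.

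\medskip\noindent
\textbf{Keywords:} nonholonomic systems, trajectory tracking, partial feedback linearization, sampled-data control, mobile robots.
\end{abstract}

\section{Introduction}

Wheeled robots are routinely asked to follow time-indexed plans that include waiting, backing up, and coming to rest. These motions are difficult for a tracking controller. A vehicle that cannot slide sideways must move in order to correct a lateral error, and most controllers rely on the reference to supply that motion.

One way of handling the lateral constraint is to control a point at a distance $\epsilon$ ahead of the axle. This point behaves as a double integrator, but placing it on the reference leaves an offset of $\epsilon$ \cite{OS}. Ferrin, Droge, and Christensen \cite{FDC} proposed to remove the offset by tracking the corresponding point of the reference vehicle, whose motion they call the $\epsilon$-trajectory. Their main theorem asserts asymptotic convergence when the reference speed is positive, and its proof requires the vehicle to point within $\pi/2$ of the direction of the $\epsilon$-trajectory. The heading is left to settle on its own, as that of a trailer does; such internal dynamics were studied earlier in \cite{WX}. It need not settle if the reference reverses, or even if it only slows to rest (Section \ref{sec:tracking}).

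Other designs also either restrict the reference or accept a residual error. Global and almost-global tracking laws assume that the reference keeps moving in a suitable sense \cite{JN,HGM}. Controllers that combine tracking with parking \cite{DJP,WMZP,MLP} admit more references; in \cite{MLP}, for example, the reference velocities must be either persistently exciting or integrable. Transverse functions \cite{MS03} and oscillating feedback \cite{GZ} accept general references, for which they guarantee convergence to a neighborhood. A recent treatment of stops and reversals likewise proves ultimate boundedness \cite{TAA}. There is a known obstruction behind these restrictions. Liz\'arraga \cite{Liz} showed that, under regularity assumptions, no continuous time-varying feedback asymptotically stabilizes all feasible trajectories of the kinematic unicycle.

The first contribution of this paper is a correction to the $\epsilon$-trajectory that gives zero error for every feasible reference with known bounds on its velocities and accelerations. The distance $\epsilon$ stays fixed and the point controller is unchanged. Convergence of the full state is global, uniform over the references, and exponential at any prescribed rate (Theorem \ref{thm:main}). To the best of our knowledge, no deterministic causal law with these properties was previously available. The correction can be made to switch off during sustained forward motion, which recovers the law of \cite{FDC}. If bounds on the reference are known one time unit ahead, exponential convergence of position and heading extends to unbounded references as well. The result does not conflict with \cite{Liz}, since the law is sampled and the accelerations of the reference are bounded.

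The correction has a cost. Its frequency grows as the error shrinks, and its acceleration does not tend to zero with the error. The second contribution is to show that a cost of this kind is unavoidable and to determine it. For uniform exponential tracking from small initial errors, a deterministic causal controller must be allowed to depart from the reference acceleration by more than twice the bound on that acceleration, and any allowance above this value suffices. The exponent $1/3$ in the transient bound is also optimal (Theorem \ref{thm:lower} and Corollary \ref{cor:sharp}).

Several ingredients are classical. That a loop of the leading point turns a trailing rod by roughly the enclosed area divided by $\epsilon^2$ is the principle of the Prytz planimeter \cite{FLT}. Oscillatory steering is standard \cite{MuS,Liu}, as is stabilization by maneuvers recomputed at sampling instants \cite{MS99,Zuy}. The idea of a reference that undoes the action of the controller comes from \cite{Liz}. What is added here is a choice of frequency that makes the loops outweigh an unknown reference at every error scale, together with the matching lower bounds.

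Section \ref{sec:prelim} reviews the model and the point controller. Section \ref{sec:main} constructs the corrected trajectory and proves the main result. Section \ref{sec:limits} establishes the lower bounds, and Section \ref{sec:conclusion} concludes. Two technical arguments are placed in the appendices.

\section{Preliminaries}\label{sec:prelim}

This section fixes the vehicle model and the class of references. It then recalls $\epsilon$-tracking and shows where the uncorrected $\epsilon$-trajectory fails.

\subsection{Kinematic Model}

The plane is identified with $\mathbb C$. The unicycle with position $x$, heading $\psi$, and acceleration inputs $(a,\alpha)$ is
\begin{equation}\label{eq:unicycle}
\dot x=ve^{i\psi},\qquad \dot\psi=\omega,\qquad \dot v=a,\qquad \dot\omega=\alpha .
\end{equation}
A \emph{feasible reference} is a solution $(x_r,\psi_r,v_r,\omega_r)$ of \eqref{eq:unicycle} on $[0,\infty)$ with measurable, locally bounded inputs $(a_r,\alpha_r)$. For a fixed $\epsilon>0$, the velocities are grouped as
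\[
u=v+i\epsilon\omega,\qquad r=v_r+i\epsilon\omega_r ,
\]
so that the control input is $\dot u=a+i\epsilon\alpha$. For $A,V>0$, let $\mathcal R(A,V)$ be the set of feasible references with
\begin{equation}\label{eq:class}
|r|\le V,\qquad |\dot r|\le A .
\end{equation}
Statements about accelerations are understood to hold almost everywhere. No sign condition or lower bound is placed on $v_r$ or $\omega_r$. For example, the continuous curvature trajectories planned in \cite{FDC} belong to such a class. They remain in one when driven with any bounded Lipschitz speed profile, including one that ends at rest.

From here on, $\epsilon$ is the unit of length, so that $\epsilon=1$. This rescales all linear velocities and accelerations by the same factor and leaves \eqref{eq:unicycle} unchanged. Let $\theta=\psi-\psi_r$, and let $[\theta]\in(-\pi,\pi]$ be its value modulo $2\pi$. The tracking error is
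\[
E=|x-x_r|+|[\theta]|+|u-r|,\qquad E_0=E(0).
\]

\subsection{Tracking Methods}\label{sec:tracking}

The $\epsilon$-point and the $\epsilon$-trajectory are $q=x+e^{i\psi}$ and $q_r=x_r+e^{i\psi_r}$. The following lemma is the point controller of \cite{OS}, in the constant-$\epsilon$ form used in \cite{FDC}.

\begin{lemma}\label{lem:point}
Let $q_d$ have a locally Lipschitz derivative, and let $z=q-q_d$. Let $K$ be a real-linear gain for which all eigenvalues of $\ddot z=-K(z,\dot z)$ have real part less than $-\mu<0$. Under the input
\begin{equation}\label{eq:law}
\dot u=\bigl(\ddot q_d-K(z,\dot z)\bigr)e^{-i\psi}-i\omega u ,
\end{equation}
the solution exists for all time, and $Z=|z|+|\dot z|$ satisfies $Z(t)\le C_KZ(0)e^{-\mu t}$, where $C_K$ depends only on $K$ and $\mu$.
\end{lemma}

\begin{proof}
Differentiation gives $\dot q=ue^{i\psi}$ and $\ddot q=(\dot u+i\omega u)e^{i\psi}$. Hence \eqref{eq:law} yields $\ddot z=-K(z,\dot z)$. Since $|u|\le|\dot q_d|+|\dot z|$, there is no finite escape time.
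\end{proof}

The law of \cite{FDC} is \eqref{eq:law} with $q_d=q_r$. To see its limitations, take a straight reference, $\omega_r=0$, and start with $Z(0)=0$. Then $u=re^{-i\theta}$, so that
\[
\dot\theta=-v_r\sin\theta,\qquad
\tan\frac{\theta(t)}2=\tan\frac{\theta(0)}2\,\exp\Bigl(-\int_0^tv_r\Bigr),\qquad
|x-x_r|=2\Bigl|\sin\frac\theta2\Bigr| .
\]
The reversed heading $\theta=\pi$ persists forever, and small errors grow when $v_r<0$. Moreover, if $v_r=e^{-t}$, then no nonzero heading error tends to zero. This last reference is smooth and has positive speed, so Theorem 1 of \cite{FDC} needs a further hypothesis even when $|\theta(0)|<\pi/2$.

\section{Zero-Error Tracking with a Corrected $\epsilon$-Trajectory}\label{sec:main}

This section keeps the controller \eqref{eq:law} and changes the trajectory supplied to it. Section \ref{sec:generate} defines the correction, Section \ref{sec:stability} proves convergence, and Section \ref{sec:extensions} gives three extensions. Table \ref{tab:variables} collects the notation.

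\begin{table}[t]
\centering
\caption{Notation used in the convergence analysis.}\label{tab:variables}
\smallskip
\begin{tabular}{ll}
\toprule
Variable & Description\\
\midrule
$u$, $r$ & Complex velocities of the vehicle and of the reference\\
$V$, $A$ & Bounds on $|r|$ and $|\dot r|$\\
$q$, $q_r$, $q_d$ & $\epsilon$-point, $\epsilon$-trajectory, and corrected $\epsilon$-trajectory\\
$z$, $Z$ & Point error $q-q_d$ and its size $|z|+|\dot z|$\\
$\theta_n$, $\Theta_n$ & Sampled heading error and its absolute value\\
$\delta$, $D$ & Correction and its antiderivative\\
$h$, $\beta$ & Sampling period and window function\\
$k$, $m$ & Frequency and acceleration amplitude of a burst\\
$k_*$, $M$ & Lower limits for $k$ and $m$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Generating a Corrected $\epsilon$-Trajectory}\label{sec:generate}

The corrected $\epsilon$-trajectory is
\begin{equation}\label{eq:qd}
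q_d=q_r+\delta e^{i\psi_r},
\end{equation}
where $\delta$ is a smooth complex offset. The derivatives needed in \eqref{eq:law} are
\[
\dot q_d=Ge^{i\psi_r},\qquad \ddot q_d=(\dot G+i\omega_rG)e^{i\psi_r},\qquad G=r+\dot\delta+i\omega_r\delta .
\]
From $\dot q=\dot q_d+\dot z$ it follows that
\begin{equation}\label{eq:u}
u=Ge^{-i\theta}+\dot ze^{-i\psi}.
\end{equation}
Taking imaginary parts gives the heading dynamics
\begin{equation}\label{eq:heading}
\dot\theta=\im(Ge^{-i\theta})-\omega_r+p,\qquad p=\im(\dot ze^{-i\psi}).
\end{equation}

Fix an acceleration level $M>2A$. Choose a smooth window $\beta:\mathbb R\to[0,1]$ with compact support in $(0,1)$, a period $h>0$, and a number $\gamma$ such that
\begin{equation}\label{eq:design}
\gamma_0+4Vh<\gamma<1,\qquad\text{where}\quad \gamma_0=\frac{2A}{Mb},\quad b=\int_0^1\beta^2>0 .
\end{equation}
This is possible because $b$ can be taken arbitrarily close to $1$. Fix also a minimum frequency $k_*\ge1$.

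At time $t_n=nh$, the generator reads $\theta_n=[\theta(t_n)]$. Write $\Theta_n=|\theta_n|$. If $\Theta_n=0$, then $\delta=D=0$ on $[t_n,t_{n+1}]$. Otherwise, set
\begin{equation}\label{eq:km}
k=\max\Bigl\{k_*,\Bigl(\frac{M^2hb}{2\Theta_n}\Bigr)^{1/3}\Bigr\},\qquad
m=\Bigl(\frac{2k^3\Theta_n}{hb}\Bigr)^{1/2},\qquad s=\sgn\theta_n,
\end{equation}
and on $[t_n,t_{n+1}]$ apply the \emph{burst}
\begin{equation}\label{eq:burst}
\delta=\dot D,\qquad D(t)=\frac m{k^3}\,\beta\Bigl(\frac{t-t_n}h\Bigr)e^{-isk(t-t_n)} .
\end{equation}
Note that $m=\max\{M,(2k_*^3\Theta_n/(hb))^{1/2}\}$. Each burst vanishes near both ends of its period, so $\delta$ is smooth on $[0,\infty)$. No future values of the reference are used.

\subsection{Stability of the Corrected $\epsilon$-Trajectory Tracking}\label{sec:stability}

The idea of the proof is as follows. As in \cite{FDC}, the $\epsilon$-point is driven onto its trajectory and pulls the axle behind it. A burst consists of loops of radius about $m\beta/k^2$, which enclose a total area of about $m^2hb/(2k^3)=\Theta_n$. Their orientation is chosen so that this area cancels the heading error. The reference interferes through the product of $r$ and $\delta$. Because $\delta=\dot D$, an integration by parts bounds the interference by $Ahm/k^3\le\gamma_0\Theta_n$. The leading interference therefore depends on the acceleration of the reference rather than its speed, and it is smaller than the effect of the loops.

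The next lemma makes this precise. Its proof is given in Appendix \ref{app:heading}.

\begin{lemma}\label{lem:period}
Assume \eqref{eq:design}. There is a number $k_0\ge1$, depending only on $A,V,M,\beta,h,\gamma$, for which the following holds whenever $k_*\ge k_0$. Let the reference satisfy \eqref{eq:class} on $[t_n,t_{n+1}]$, and let the burst be computed from any $\theta_n\in[-\pi,\pi]$. Let $\theta$ be a real solution of \eqref{eq:heading} with an integrable $p$, and put
\[
P_n=|\theta(t_n)-\theta_n|+\int_{t_n}^{t_{n+1}}|p| .
\]
Then
\begin{align}
|\theta(t_{n+1})|&\le\gamma\Theta_n+6P_n,\label{eq:contract}\\
|\theta(t)|&\le4\Theta_n+6P_n+2|\delta(t)|+V|D(t)|,\qquad t\in[t_n,t_{n+1}].\label{eq:between}
\end{align}
Moreover, $|\delta|+|D|\to0$ as $k_*\to\infty$, uniformly in $t$ and $\theta_n$.
\end{lemma}

The main result can now be stated.

\begin{theorem}\label{thm:main}
Let $A,V,\lambda>0$ and $M>2A$, and make the following assumptions:
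\begin{enumerate}[label=\roman*)]
\item The reference belongs to $\mathcal R(A,V)$.
\item The vehicle obeys the unicycle model \eqref{eq:unicycle}.
\item The parameters satisfy \eqref{eq:design}, $\gamma<e^{-3\lambda h}$, and $k_*\ge k_0$.
\item The trajectory $q_d$ is generated by \eqref{eq:qd}, \eqref{eq:km}, and \eqref{eq:burst}.
\item The control law of Lemma \ref{lem:point} is applied to $q_d$ with $\mu=3\lambda$.
\end{enumerate}
Parameters satisfying iii) always exist. There is a constant $C$, depending only on $A,V,\lambda$ and the design parameters, such that for every initial state and all $t\ge0$,
\begin{align}
|x-x_r|+|[\theta]|&\le C\bigl(E_0^{2/3}+E_0\bigr)e^{-2\lambda t},\label{eq:pose}\\
|u-r|&\le C\bigl(E_0^{1/3}+E_0\bigr)e^{-\lambda t},\label{eq:velocity}\\
|\dot u-\dot r|&\le M+C\bigl(E_0^{1/3}+E_0^2\bigr)e^{-\lambda t}.\label{eq:input}
\end{align}
\end{theorem}

\begin{proof}
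To satisfy iii), choose $\beta$ with $\gamma_0<1$, and then choose $h$ so small that $\gamma_0+4Vh<e^{-3\lambda h}$. Below, $C$ may change from line to line.

Since $\delta(0)=\dot\delta(0)=0$, the initial point errors are
\[
z(0)=x-x_r+(e^{i\psi}-e^{i\psi_r}),\qquad
\dot z(0)=(u-r)e^{i\psi}+r(e^{i\psi}-e^{i\psi_r}),
\]
with the right-hand sides evaluated at $t=0$. Thus $Z(0)\le CE_0$, and Lemma \ref{lem:point} gives
\begin{equation}\label{eq:Z}
Z(t)\le CE_0e^{-3\lambda t}.
\end{equation}
On each period, take the representative of $\theta$ with $\theta(t_n)=\theta_n$. As $|p|\le Z$, it follows that $P_n\le CE_0e^{-3\lambda t_n}$. By \eqref{eq:contract}, $\Theta_{n+1}\le\gamma\Theta_n+6P_n$. Since $\gamma e^{3\lambda h}<1$ and $\Theta_0\le E_0$, summing a geometric series gives
\begin{equation}\label{eq:Theta}
\Theta_n\le CE_0e^{-3\lambda t_n}.
\end{equation}

It remains to bound the errors between samples. By \eqref{eq:km},
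\[
1/k\le C\Theta_n^{1/3},\qquad m\le M+C\Theta_n^{1/2}\le C,
\]
where $\Theta_n\le\pi$ has been used. Differentiating \eqref{eq:burst} therefore shows that, on the $n$th period,
\begin{equation}\label{eq:sizes}
|D|\le C\Theta_n,\quad |\delta|\le C\Theta_n^{2/3},\quad |\dot\delta|\le C\Theta_n^{1/3},\quad
|\ddot\delta|\le m\Bigl(1+\frac Ck\Bigr)\le M+C\Theta_n^{1/3}.
\end{equation}
With \eqref{eq:between}, this gives $|[\theta]|\le C(\Theta_n^{2/3}+P_n)$. Next, \eqref{eq:qd} and \eqref{eq:u} give
\begin{align}
x-x_r&=z+\delta e^{i\psi_r}-(e^{i\psi}-e^{i\psi_r}),\label{eq:xerr}\\
u-r&=r(e^{-i\theta}-1)+(\dot\delta+i\omega_r\delta)e^{-i\theta}+\dot ze^{-i\psi}.\label{eq:uerr}
\end{align}
Substituting \eqref{eq:Z}--\eqref{eq:sizes} proves \eqref{eq:pose} and \eqref{eq:velocity}. Finally, differentiating \eqref{eq:u} yields
\[
\dot u-\dot r=\ddot\delta e^{-i\theta}+\dot r(e^{-i\theta}-1)
+i(\alpha_r\delta+\omega_r\dot\delta-\dot\theta G)e^{-i\theta}+(\ddot z-i\omega\dot z)e^{-i\psi}.
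\]
Here $|G|\le C$, $|\dot\theta|\le|u-r|$, $|\omega|\le V+|u-r|$, and $|\ddot z|\le CZ$. The first term is bounded by \eqref{eq:sizes}. Each of the others is at most $C(E_0^{1/3}+E_0^2)e^{-\lambda t}$, which proves \eqref{eq:input}.
\end{proof}

The theorem also applies to any vehicle whose inputs can realize $(a,\alpha)$. For an Ackermann vehicle, the input map in \cite{FDC} is singular at $v=0$, so no claim is made for that model at stops.

\subsection{Extensions}\label{sec:extensions}

The first extension shows that the bursts can be dropped when the pulling action alone is enough.

\begin{corollary}\label{cor:forward}
In Theorem \ref{thm:main}, fix $0<v_0\le V$, and omit the $n$th burst whenever $v_r(t_n)\ge v_0+Ah$ and $\Theta_n\le v_0/(2V)$. Then \eqref{eq:pose}--\eqref{eq:input} hold with $\lambda$ replaced by $\lambda'=\min\{\lambda,v_0/7\}$ and with $C$ also depending on $v_0$. If $v_r\ge v_0+Ah$ for all large $t$, then only finitely many bursts occur, after which the law is that of \cite{FDC}.
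\end{corollary}

\begin{proof}
On a period with an omitted burst, $v_r\ge v_0$ and
\[
\dot\theta=-v_r\sin\theta+\omega_r(\cos\theta-1)+p .
\]
If $p=0$ and $|\theta|\le v_0/(2V)\le1/2$, then
\[
\frac d{dt}|\theta|\le-v_0\sin|\theta|+\frac V2\theta^2\le-\frac{v_0}2|\theta| .
\]
By Gr\"onwall's inequality, $p$ changes the solution by at most $e^{Vh}P_n\le2P_n$. Hence \eqref{eq:between} holds, and \eqref{eq:contract} holds with $\gamma$ replaced by $e^{-v_0h/2}<e^{-3\lambda'h}$. The proof of Theorem \ref{thm:main} now applies with $\lambda'$. The last statement follows from $\Theta_n\to0$.
\end{proof}

The second extension concerns disturbances and limited bandwidth.

\begin{corollary}\label{cor:noise}
In Theorem \ref{thm:main}, let $0<\Delta\le1$. Suppose that a disturbance of magnitude at most $\Delta$ is added to $\dot u$, and that the value $\theta_n\in(-\pi,\pi]$ read by the generator differs from $\theta(t_n)$ by at most $\Delta$ modulo $2\pi$. Then $\limsup_{t\to\infty}E(t)\le C\Delta^{1/3}$.
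\end{corollary}

\begin{proof}
The stable linear system for $z$ now has an input bounded by $\Delta$. Thus $\limsup Z$ and $\limsup P_n$ are at most $C\Delta$. Since $\Theta_{n+1}\le\gamma\Theta_n+6P_n+\Delta$, the same is true of $\limsup\Theta_n$. The claim follows from \eqref{eq:between} and \eqref{eq:sizes}--\eqref{eq:uerr}.
\end{proof}

In particular, samples smaller than $\Delta$ may be rounded to zero. This caps the frequency at $C\Delta^{-1/3}$, in exchange for a residual error of at most $C\Delta^{1/3}$.

The third extension removes the global bounds. It covers every three times continuously differentiable trajectory with positive speed; third derivatives are already used in the feed-forward terms of \cite{FDC}.

\begin{corollary}\label{cor:unbounded}
Take any feasible reference. Suppose that at each integer time $j$, positive bounds $V_j$ and $A_j$ for $|r|$ and $|\dot r|$ on $[j,j+1]$ are available. Given $\lambda>0$, the burst parameters can be reselected at integer times so that, under v), $|x-x_r|+|[\theta]|=O(e^{-3\lambda t})$ from every initial state. No bound on the inputs is asserted.
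\end{corollary}

\begin{proof}
Fix $\beta$ with $b\ge1/2$, and take $\gamma=1/2$. On $[j,j+1]$, use $M=16A_j$, so that $\gamma_0\le1/4$. Divide this interval into equal periods whose length $h$ satisfies $4V_jh<1/4$ and $e^{3\lambda h}\le4/3$. By Lemma \ref{lem:period}, $k_*\ge k_0$ can be taken so large that $2|\delta|+V_j|D|\le e^{-3\lambda(j+1)}$.

Number all sampling times consecutively. Lemma \ref{lem:point} gives $P_n\le C'e^{-3\lambda t_n}$, where $C'$ depends on the initial state. By \eqref{eq:contract},
\[
\Theta_{n+1}e^{3\lambda t_{n+1}}\le\tfrac23\,\Theta_ne^{3\lambda t_n}+8C' ,
\]
so $\Theta_n=O(e^{-3\lambda t_n})$. The claim follows from \eqref{eq:between} and \eqref{eq:xerr}.
\end{proof}

\section{Limits of Causal Tracking}\label{sec:limits}

This section shows that neither the condition $M>2A$ nor the exponent $1/3$ in Theorem \ref{thm:main} can be improved by a different deterministic causal controller.

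\subsection{Opposing References}

Let the reference start at rest at the origin with heading $0$. Let the vehicle start at rest at $x(0)=iy_0$ with heading $0$, where $0<y_0\le1$. Then $E_0=y_0$. Denote by $\mathcal R_0$ the references in $\mathcal R(A,V)$ with this initial state. Each is determined by its velocity $r$.

A \emph{causal controller} assigns to each $r\in\mathcal R_0$ a locally absolutely continuous velocity $u$ with $u(0)=0$, in such a way that $u$ on $[0,t]$ depends only on $r$ on $[0,t]$. The controller may be discontinuous and may have unlimited memory. Write $e=u-r$, and set $e=0$ at negative times.

The lower bounds are obtained in the frame halfway between the two headings. With $\psi$ and $\psi_r$ continuous, define
\[
X+iY=(x-x_r)e^{-i(\psi+\psi_r)/2}.
\]
Then $X(0)=0$, $Y(0)=y_0$, and direct differentiation gives
\begin{equation}\label{eq:mid}
\dot X=(v-v_r)\cos\frac\theta2+\frac{\omega+\omega_r}2\,Y,\qquad
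\dot Y=\re\bigl((u+r)f\bigr),\qquad f=\sin\frac\theta2+\frac i2X .
\end{equation}
Thus the lateral error $Y$ is frozen if $r=-u$, that is, if $r=-e/2$. A reference can imitate this relation with a short delay.

\begin{theorem}\label{thm:lower}
Fix a causal controller for the initial state above.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $|e|\le2V$ and $|\dot e|\le M$ on $[0,\infty)$ for every $r\in\mathcal R_0$. If $M<2A$, then some $r\in\mathcal R_0$ gives $|x-x_r|>y_0/2$ for all $t\ge0$. If $M=2A$, then for each $T>0$ some $r\in\mathcal R_0$ gives this inequality on $[0,T]$.
\item Let $T,\nu>0$. Suppose that, for every $r\in\mathcal R_0$, one has $|e|\le\nu$ on $[0,T]$ and $|x(T)-x_r(T)|\le y_0/2$. Then
\[
\nu\ge\min\Bigl\{1,\;2V,\;\Bigl(\frac{Ay_0}{T(12+8T)}\Bigr)^{1/3}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $M<2A$, let $\tau(t)=\tau_0e^{-t}$, where $\tau_0>0$ and $M(1+\tau_0)\le2A$. If $M=2A$, let $\tau(t)=\tau_0$ be a positive constant. Appendix \ref{app:steps} shows that there is an $r\in\mathcal R_0$ with
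\begin{equation}\label{eq:opp1}
r(t)=-\tfrac12\,e\bigl(t-\tau(t)\bigr).
\end{equation}
For this reference,
\[
|u+r|=|e(t)-e(t-\tau(t))|\le M\tau(t).
\]
Also $|u|+|r|\le4V$, so $|X|\le|x-x_r|\le1+4Vt$. By \eqref{eq:mid},
\[
|\dot Y|\le M\tau(t)(2+2Vt).
\]
For small $\tau_0$, the integral of the right-hand side is less than $y_0/2$, over $[0,\infty)$ in the first case and over $[0,T]$ in the second. Hence $|x-x_r|\ge Y>y_0/2$ there.

(b) Assume $\nu<\min\{1,2V\}$, and let $\tau=\nu/A$. Appendix \ref{app:steps} provides an $r\in\mathcal R_0$ that is constant after time $T$ and satisfies
\begin{equation}\label{eq:opp2}
r(t)=-\frac1{2\tau}\int_{t-2\tau}^{t-\tau}e,\qquad 0\le t\le T .
\end{equation}
Put $W(t)=\int_0^te$. On $[0,T]$,
\[
S(t):=\int_0^t(u+r)=W(t)-\frac1\tau\int_{t-2\tau}^{t-\tau}W,\qquad\text{so}\qquad |S|\le2\tau\nu .
\]
Since $|u|+|r|\le2\nu$, we have $|Y|\le|x-x_r|\le1+2T$. Then \eqref{eq:mid} gives $|\dot X|\le\nu(2+2T)$. Together with $|\dot\theta|\le\nu$, this gives $|\dot f|\le\nu(\frac32+T)$. As $f(0)=0$, integrating $\dot Y=\re(\dot Sf)$ by parts yields
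\[
\frac{y_0}2\le|Y(T)-y_0|\le|S(T)||f(T)|+\int_0^T|S||\dot f|
\le4\tau\nu^2T\Bigl(\frac32+T\Bigr)=\frac{\nu^3}A\,T(6+4T).\qedhere
\]
\end{proof}

\subsection{The Acceleration Threshold and the Transient Exponent}

Say that a controller, causal for each initial state, \emph{tracks $\mathcal R(A,V)$ uniformly with allowance $M$ and exponent $\chi>0$} if there are $C,\lambda,E_*>0$ such that
\[
E(t)\le CE_0^{\chi}e^{-\lambda t},\qquad |\dot u(t)-\dot r(t)|\le M\qquad(t\ge0)
\]
for every reference in $\mathcal R(A,V)$ and every initial state with $E_0\le E_*$.

\begin{corollary}\label{cor:sharp}
For $A,V>0$, such a controller exists if and only if $M>2A$ and $\chi\le1/3$.
\end{corollary}

\begin{proof}
If $M>2A$, apply Theorem \ref{thm:main} with an acceleration level strictly between $2A$ and $M$. For small $E_*$, this gives allowance $M$ and every exponent $\chi\le1/3$.

Conversely, take such a controller and let $y_0$ be small. Then $|e|\le Cy_0^\chi\le2V$. The position error is at most $y_0/2$ at a time $T=O(\log(1/y_0))$ that does not depend on the reference. Theorem \ref{thm:lower}(a) therefore excludes $M\le2A$. Theorem \ref{thm:lower}(b) gives
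\[
Cy_0^\chi\ge c\,y_0^{1/3}\bigl(\log(1/y_0)\bigr)^{-2/3}
\]
for some $c>0$ and all small $y_0$. This forces $\chi\le1/3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A sampled correction of the $\epsilon$-trajectory has been shown to give global exponential tracking for the unicycle along every feasible reference with known velocity and acceleration bounds. The sign of the reference speed, its excitation, and the initial heading are unrestricted. The correction is a train of loops whose area cancels the heading error and whose acceleration exceeds twice the bound on that of the reference. For uniform exponential tracking from small errors by a deterministic causal controller, both this factor of two and the cube-root transient are optimal. The guarantee of exactly zero error relies on frequencies that grow without bound as the error vanishes; with a frequency cap, the same law has a quantified residual error. Vehicles with a bounded steering angle or steering rate are not covered.

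\appendix

\section{Contraction of the Heading Error over One Period}\label{app:heading}

This appendix proves Lemma \ref{lem:period}. Take $t_n=0$, and write $\Theta=\Theta_n$, $P=P_n$, and $B(t)=\beta(t/h)$. Define
\[
F(\vartheta)=\im\bigl(r(t)(e^{-i\vartheta}-1)\bigr),
\]
suppressing the dependence on $t$. With primes denoting derivatives in $\vartheta$,
\[
|F(\vartheta)|\le V\min\{|\vartheta|,2\},\qquad F'(\vartheta)=-\re(re^{-i\vartheta}),\qquad |F'|,|F''|\le V .
\]
Note that \eqref{eq:design} implies $Vh<1/4$.

If $\Theta=0$, then $\dot\theta=F(\theta)+p$. Hence $\max|\theta|\le P+\frac14\max|\theta|$, and the lemma follows. Assume from now on that $\Theta>0$.

\subsection*{Size of the Burst}

All constants in $O(\cdot)$ depend only on $A,V,M,\beta,h$. In particular, they do not depend on $k_*$ or $\Theta$. Let $\rho=m/k^2$ and $\eta=\Theta k^{-1/2}$. By \eqref{eq:km} and $m\ge M$,
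\begin{equation}\label{eq:rho}
\rho^2k=\frac{2\Theta}{hb},\qquad \frac\rho k=\frac{\rho^2k}m\le\frac{2\Theta}{Mhb}.
\end{equation}
Since $\Theta\le\pi$ and $k\ge1$, it follows that $\rho=O(k^{-1/2})$ and
\begin{equation}\label{eq:small}
\rho^2+\rho^3k+\rho/k^2=O(\eta).
\end{equation}
From \eqref{eq:burst},
\[
D=\frac\rho kBe^{-iskt},\qquad
\delta=\frac\rho k(\dot B-iskB)e^{-iskt},\qquad
\dot\delta=\frac\rho k(\ddot B-2isk\dot B-k^2B)e^{-iskt}.
\]
Thus $|D|\le\rho/k$, $\delta=O(\rho)$, and $\dot\delta=O(\rho k)$. This proves the last assertion of the lemma, and $k_0$ may be taken so large that $|\delta|\le1$. The same formulas give
\begin{equation}\label{eq:area}
\tfrac12\im(\bar\delta\dot\delta)=-\tfrac12s\rho^2kB^2+O(\rho^2/k)=-\frac{\theta_n}{hb}B^2+O(\eta).
\end{equation}
One integration by parts shows that
\begin{equation}\label{eq:I}
I(t):=\int_0^tD=O(\rho/k^2)=O(\eta).
\end{equation}

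\subsection*{Removing the Oscillation of the Heading}

Put $c=c_1+ic_2=\delta e^{-i\theta}$, $Q=\dot\delta e^{-i\theta}$, and $R=re^{-i\theta}$. Equation \eqref{eq:heading} reads
\begin{equation}\label{eq:thetadot}
\dot\theta=F(\theta)+\im Q+\omega_rc_1+p,\qquad F(\theta)=\im R-\omega_r .
\end{equation}
Also, $\dot c_1=\re Q+\dot\theta c_2$ and $\dot c_2=\im Q-\dot\theta c_1$. Therefore
\begin{align*}
\frac d{dt}(\theta-c_2)&=F(\theta)+(\dot\theta+\omega_r)c_1+p\\
&=F(\theta)+c_1\im R+c_1\im Q+\omega_rc_1^2+p(1+c_1),\\
\frac d{dt}(c_1c_2)&=c_2\re Q+c_1\im Q-\dot\theta(c_1^2-c_2^2).
\end{align*}
Let $w=\theta-c_2-\frac12c_1c_2$. Since $c_1\im Q-c_2\re Q=\im(\bar\delta\dot\delta)$,
\[
\dot w=F(\theta)+c_1\im R+\tfrac12\im(\bar\delta\dot\delta)+\omega_rc_1^2+p(1+c_1)+\tfrac12\dot\theta(c_1^2-c_2^2).
\]
Taylor's formula gives $F(\theta)=F(w)-c_2\re R+O(\rho^2)$. Moreover, $c_1\im R-c_2\re R=\im(r\bar\delta)$, and \eqref{eq:thetadot} gives $\dot\theta=p+O(1+\rho k)$. Using \eqref{eq:small} and \eqref{eq:area},
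\begin{equation}\label{eq:w}
\dot w=F(w)+\im(r\bar\delta)-\frac{\theta_n}{hb}B^2+\tilde p+O(\eta),
\end{equation}
where $\tilde p=p\bigl(1+c_1+\frac12(c_1^2-c_2^2)\bigr)$ satisfies $|\tilde p|\le3|p|$.

\subsection*{Removing the Reference Velocity}

Let $\zeta=w-\im(r\bar D)$. Then $\zeta=\theta$ at $t=0$ and at $t=h$, and
\begin{equation}\label{eq:diff}
|\theta-\zeta|\le2|\delta|+V|D| .
\end{equation}
Taylor's formula gives $F(w)=F(\zeta)+\im(g\bar D)+O(\rho^2/k^2)$, where $g=-\re(re^{-i\zeta})\,r$. Since $\dot D=\delta$, equation \eqref{eq:w} becomes
\begin{equation}\label{eq:zeta}
\dot\zeta=F(\zeta)-\frac{\theta_n}{hb}B^2-\im(\dot r\bar D)+\im(g\bar D)+\tilde p+O(\eta).
\end{equation}
In particular, $\dot\zeta=O(1+|p|)$. Hence $g$ is absolutely continuous, with $|g|\le V^2$ and $\dot g=O(1+|p|)$. By \eqref{eq:I},
\[
\Bigl|\int_0^tg\bar D\Bigr|=\Bigl|g(t)\bar I(t)-\int_0^t\dot g\bar I\Bigr|=O\bigl(\eta(1+P)\bigr).
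\]
As $\eta\le\pi k_*^{-1/2}$, this is at most $O(\eta)+P$ when $k_0$ is large. By \eqref{eq:rho},
\[
\int_0^h|\im(\dot r\bar D)|\le Ah\frac\rho k\le\gamma_0\Theta .
\]

\subsection*{Completing the Estimate}

Let $H=\max_{[0,h]}|\zeta|$. Integrate \eqref{eq:zeta}, and use $|\zeta(0)-\theta_n|+\int_0^h|\tilde p|\le3P$, to obtain
\[
|\zeta(t)|\le\Theta\Bigl(1-\frac1{hb}\int_0^tB^2\Bigr)+\gamma_0\Theta+O(\eta)+4P+VhH .
\]
The factor in parentheses decreases from $1$ at $t=0$ to $0$ at $t=h$. Since $\eta\le\Theta k_*^{-1/2}$, the number $k_0$ can be enlarged so that the $O(\eta)$ term is at most $(\gamma-\gamma_0-4Vh)\Theta$. Then $H\le2\Theta+4P+H/4$, so
\[
H\le4\Theta+6P .
\]
With \eqref{eq:diff}, this proves \eqref{eq:between}. At $t=h$,
\[
|\theta(h)|\le(\gamma-4Vh)\Theta+4P+Vh(4\Theta+6P)\le\gamma\Theta+6P,
\]
which is \eqref{eq:contract}. \qed

\section{Existence of the Opposing References}\label{app:steps}

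This appendix shows that \eqref{eq:opp1} and \eqref{eq:opp2} define references in $\mathcal R_0$, although $e$ itself depends on $r$. In \eqref{eq:opp2}, replace $t$ by $\min\{t,T\}$ on the right-hand side, so that both formulas apply for all $t\ge0$. Both give $r(0)=0$.

Suppose first that $e$ obeys the bounds assumed in the relevant part of Theorem \ref{thm:lower}. Then \eqref{eq:opp1} gives
\[
|r|\le V,\qquad |\dot r|\le\tfrac12M(1-\dot\tau)\le A,
\]
and \eqref{eq:opp2} gives
\[
|r|\le\nu/2\le V,\qquad |\dot r|\le\nu/\tau=A .
\]

In both cases, $r(t)$ uses $e$ only up to the time $\ell(t)=t-\tau(t)$, where $\tau$ is constant in the second case. The function $\ell$ is continuous, strictly increasing, and unbounded, and $\ell(t)<t$. Set $T_0=0$ and $T_{j+1}=\ell^{-1}(T_j)$. The sequence $T_j$ increases to infinity, since a finite limit would be a fixed point of $\ell$.

Suppose that $r$ has been defined on $[0,T_j]$, where it satisfies the formula and \eqref{eq:class}. Extending it by a constant gives a member of $\mathcal R_0$. The controller then determines $e$ on $[0,T_j]$, and this $e$ obeys the assumed bounds. By causality, it does not depend on the chosen extension. The formula now defines $r$ on $[0,T_{j+1}]$, in agreement with its earlier values and subject to \eqref{eq:class}. Induction on $j$ produces the required reference.

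\end{document}
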